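\documentclass[12pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title[A short proof of the speed of propagation of chaos]{A short proof of the speed of propagation of chaos in the zero-field Curie--Weiss model at and above the critical temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 82B05, Secondary: 82B20, 82B27, 94A17}
\keywords{Curie--Weiss model, propagation of chaos, relative entropy, chi-square divergence, mixtures of product measures.}

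\begin{document}

\begin{abstract}
We give a short and elementary proof of the theorems of Jalowy, L\"owe and Terveer on $k$-spin marginals of the Curie--Weiss model with $N$ spins and no external field. These theorems identify the leading term of the relative entropy and of the chi-square divergence with respect to the uniform measure in three regimes: fixed $0<\beta<1$ with $k=o(N)$, $\beta=1$ with $k=o(\sqrt N)$, and $\beta_N\uparrow1$ with $k=o(\sqrt N+N(1-\beta_N))$.

The proof consists of three inequalities for symmetric mixtures of independent spins and one dominated convergence argument, which serves all three regimes. It needs neither hypercontractivity nor an expansion in higher spin correlations.
\end{abstract}

\maketitle

\section{Introduction and main results}

In a mean-field system with a single phase, a small group of particles is almost independent. This is known as propagation of chaos. Ben Arous and Zeitouni \cite{BAZ} showed that, under a non-degeneracy condition, the group may contain $k=o(N)$ of the $N$ particles. Their argument bounds its relative entropy by $O(k/N)$. For classes of continuous Gibbs measures, the optimal order $k^2/N^2$ was obtained by Lacker \cite{Lacker} and by Ren and Wang \cite{RW}.

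For the Curie--Weiss model, Jalowy, L\"owe and Terveer \cite{JLT} recently found the exact leading term, at high temperature as well as at and near the critical point. The purpose of this note is to prove their three theorems, under the same assumptions, by a simpler argument.

\subsection{The model}
For spins $\sigma_i\in\{-1,+1\}$, put $\tau_j:=\sigma_1+\dots+\sigma_j$. The zero-field Curie--Weiss measure at inverse temperature $\beta>0$ is the probability measure
\[
\mu_{N,\beta}(\sigma):=\frac1{Z_{N,\beta}}\exp\Big(\frac{\beta\tau_N^2}{2N}\Big),
\qquad \sigma\in\{-1,+1\}^N.
\]
We compare the law $\bar\mu_{N,\beta}^{(k)}$ of its first $k$ spins with $\nu_0^{\otimes k}$, where $\nu_0$ is uniform on $\{-1,+1\}$. For probability measures $P\ll Q$ with density $L=dP/dQ$, the relative entropy and the chi-square divergence are
\[
\KL(P\mid Q):=\E_Q[L\log L],\qquad \chi^2(P,Q):=\E_Q[(L-1)^2].
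\]
With $\beta$ understood, we abbreviate
\[
\KL_{N,k}:=\KL\big(\bar\mu_{N,\beta}^{(k)}\mid\nu_0^{\otimes k}\big),
\qquad
\chi^2_{N,k}:=\chi^2\big(\bar\mu_{N,\beta}^{(k)},\nu_0^{\otimes k}\big).
\]
All leading constants below come from the function
\begin{equation}\label{eq:A}
A(a,b):=\frac{\int_\R y^2e^{-ay^2/2-by^4/12}\,dy}{\int_\R e^{-ay^2/2-by^4/12}\,dy},
\qquad a,b\ge0,\quad a+b>0.
\end{equation}
In the Gaussian case, $A(a,0)=1/a$. We write $\alpha(\lambda):=A(\lambda,1)$ for $\lambda\ge0$, and $\alpha_{\mathrm c}:=\alpha(0)=2\sqrt3\,\Gamma(3/4)/\Gamma(1/4)$.

\subsection{Main results}
The following are the three main theorems of \cite{JLT}. In each of them $N\to\infty$ and $1\le k=k(N)\le N$. We begin at high temperature.

\begin{theorem}\label{thm:high}
Fix $0<\beta<1$ and suppose that $k=o(N)$. Then
\[
\chi^2_{N,k}=\frac{\beta^2+o(1)}{2(1-\beta)^2}\,\frac{k(k-1)}{N^2},
\qquad
\KL_{N,k}=\frac{\beta^2+o(1)}{4(1-\beta)^2}\,\frac{k(k-1)}{N^2}.
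\]
\end{theorem}

For $k=1$ both divergences are zero, by spin-flip symmetry. For $k\ge2$ we have $k^2/2\le k(k-1)\le k^2$. Hence the error terms, here and below, are equivalent to the additive ones in \cite{JLT}, and we may assume $k\ge2$ in all proofs.

\begin{remark}[Related literature]
The conditions $k=o(N)$ for $\beta<1$ and $k=o(\sqrt N)$ for $\beta=1$ are the exact limits of propagation of chaos; see \cite{JKLM} and \cite{GLS}, respectively. At fixed temperature, the asymptotics of the pair correlation $\E[\sigma_1\sigma_2]$ are classical; see for instance \cite{Kirsch}. That this correlation determines both divergences to leading order is the insight of \cite{JLT}, which contains the only earlier proof of the three theorems that we know of.
\end{remark}

The second theorem concerns the critical point.

\begin{theorem}\label{thm:critical}
Suppose that $\beta=1$ and $k=o(\sqrt N)$. Then
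\[
\chi^2_{N,k}=\frac{\alpha_{\mathrm c}^2+o(1)}{2}\,\frac{k(k-1)}{N},
\qquad
\KL_{N,k}=\frac{\alpha_{\mathrm c}^2+o(1)}{4}\,\frac{k(k-1)}{N}.
\]
\end{theorem}

The third theorem connects the two rates.

\begin{theorem}\label{thm:near}
The function $\alpha:[0,\infty)\to(0,\alpha_{\mathrm c}]$ is continuous and strictly decreasing, and $\lambda\alpha(\lambda)\to1$ as $\lambda\to\infty$. Suppose that $\beta=\beta_N\in(0,1]$ tends to $1$, put $\lambda_N:=\sqrt N(1-\beta_N)$, and assume $k\alpha(\lambda_N)/\sqrt N\to0$. Then
\[
\chi^2_{N,k}=\frac{1+o(1)}{2}\,\alpha(\lambda_N)^2\,\frac{k(k-1)}{N},
\qquad
\KL_{N,k}=\frac{1+o(1)}{4}\,\alpha(\lambda_N)^2\,\frac{k(k-1)}{N}.
\]
\end{theorem}

By the first assertion, $\alpha(\lambda)$ is of order $1/(1+\lambda)$. The condition on $k$ therefore means $k=o(\sqrt N+N(1-\beta_N))$.

\subsection{Proof ideas}
As in \cite{JLT}, we use that the spins are independent with mean $M$, given a symmetric random variable $M$. Their pair correlation is $q=\E[M^2]$.

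From there, \cite{JLT} expands the density of the marginal in products of spins. The $2r$-spin correlations are bounded uniformly in $r$, with a separate argument for each regime. The fourth moment of the density is then controlled by Bonami's hypercontractive inequality, and a truncation lemma transfers the result from the chi-square divergence to the entropy.

We replace these steps by the chain
\[
\binom k2\frac{q^2}{1+kq}
\;\le\;2\KL_{N,k}
\;\le\;\frac{\chi^2_{N,k}}{1-kq}
\;\le\;\binom k2\frac{\big(\E[M^2e^{kM^2}]\big)^2}{1-kq},
\]
valid for $k\ge2$ and $kq<1$. For the first inequality, we predict each spin linearly from the sum of its predecessors. The second holds because the density is at least $1-kq$ everywhere. The third is Taylor's formula. Dominated convergence shows that the two ends of the chain are asymptotically equal, which determines both divergences at once.

The saving comes from the direction of the middle inequality. A fourth moment is needed in \cite{JLT} to bound the entropy from \emph{below} in terms of $\chi^2$, since this requires control of large values of the density. Our lower bound comes directly from $q$, so we only need the opposite comparison.

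\section*{Attribution and AI-statement}
The theorems are due to \cite{JLT}, and our verification of the properties of $\alpha$ is the one in \cite[Lemma~5.1]{JLT}. The tools are standard. The mixture representation is the Hubbard--Stratonovich transformation; see \cite{DM,JKLM,JLT,Kirsch}. Exponential moments of the auxiliary field also appear in \cite{DM}. The entropy chain rule is used in \cite{RW} for upper bounds on the size of chaos; we combine it with Pinsker's inequality to get a lower bound. For comparisons of divergences under bounds on the density, see \cite{SV}. Computing the chi-square divergence of a mixture from two independent copies of the parameter is the Ingster--Suslina method \cite{IS}, and a related two-replica formula is applied to propagation of chaos in \cite{GMP}. Our contribution is to arrange these tools into a chain that loses nothing at leading order, and to treat the three regimes together. No cited result is needed in the proofs. This note was written by an AI system.

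\section{The common core: a chain of three inequalities}\label{sec:core}

We first recall the mixture representation. Let $U$ be a real random variable with density proportional to $e^{-V(u)}$, where
\begin{equation}\label{eq:V}
V(u):=\frac{Nu^2}{2\beta}-N\log\cosh u.
\end{equation}

\begin{proposition}\label{prop:mixture}
Given $U$, let $\sigma_1,\dots,\sigma_N$ be independent spins with mean $\tanh U$. Then their joint law is $\mu_{N,\beta}$.
\end{proposition}

\begin{proof}
Since $1+\sigma_i\tanh u=e^{\sigma_iu}/\cosh u$, the probability of a configuration $\sigma$ is proportional to
\[
\int_\R e^{-Nu^2/(2\beta)+u\tau_N}\,du=\sqrt{2\pi\beta/N}\;e^{\beta\tau_N^2/(2N)}.\qedhere
\]
\end{proof}

The main step applies to a general symmetric mixing variable.

\begin{proposition}\label{prop:chain}
Let $M$ take values in $(-1,1)$ and have the same law as $-M$. Put $q:=\E[M^2]$, and let $k\ge2$ satisfy $kq<1$. Let $P$ be the law of $k$ spins which, given $M$, are independent with mean $M$, and let $Q:=\nu_0^{\otimes k}$. Then
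\begin{equation}\label{eq:chain}
\binom k2\frac{q^2}{1+kq}
\le2\KL(P\mid Q)
\le\frac{\chi^2(P,Q)}{1-kq}
\le\binom k2\frac{\big(\E[M^2e^{kM^2}]\big)^2}{1-kq}.
\end{equation}
\end{proposition}

\begin{proof}
The density of $P$ with respect to $Q$ is $L(\sigma)=\E\big[\prod_{i=1}^k(1+\sigma_iM)\big]$, where the expectation is over $M$.

\smallskip
\emph{First inequality.} Let $m_j:=\E_P[\sigma_{j+1}\mid\sigma_1,\dots,\sigma_j]$ for $1\le j<k$. As $\sigma_1$ is uniform, successive conditioning gives $L=\prod_{j=1}^{k-1}(1+\sigma_{j+1}m_j)$. Hence
\[
\KL(P\mid Q)=\E_P[\log L]=\sum_{j=1}^{k-1}\E_P[I(m_j)],
\]
where $I(m):=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m)$. We have $2I(m)\ge m^2$, because $I(0)=I'(0)=0$ and $I''(m)=1/(1-m^2)\ge1$. Any two distinct spins have correlation $q$, so
\[
\E_P[m_j\tau_j]=\E_P[\sigma_{j+1}\tau_j]=jq,
\qquad
\E_P[\tau_j^2]=j+j(j-1)q\le j(1+kq).
\]
By Cauchy--Schwarz, $\E_P[m_j^2]\ge jq^2/(1+kq)$. Now sum over $j$.

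\smallskip
\emph{Second inequality.} The symmetry of $M$, the inequality of arithmetic and geometric means, and Bernoulli's inequality give, for every $\sigma$,
\[
L(\sigma)=\frac12\,\E\Big[\prod_{i=1}^k(1+\sigma_iM)+\prod_{i=1}^k(1-\sigma_iM)\Big]
\ge\E\big[(1-M^2)^{k/2}\big]\ge1-kq.
\]
On $[1-kq,\infty)$, the second derivative of $x\log x$ is at most $1/(1-kq)$. Taylor's formula at $x=1$ therefore yields
\[
L\log L\le L-1+\frac{(L-1)^2}{2(1-kq)}.
\]
Integrate with respect to $Q$ and use $\E_Q[L]=1$.

\smallskip
\emph{Third inequality.} Let $M'$ be an independent copy of $M$. The average of $(1+\sigma_iM)(1+\sigma_iM')$ over $\sigma_i=\pm1$ is $1+MM'$, so
\[
\chi^2(P,Q)=\E_Q[L^2]-1=\E\big[(1+MM')^k\big]-1.
\]
By Taylor's formula, $(1+x)^k\le1+kx+\binom k2x^2e^{k|x|}$ for $|x|\le1$. Take $x=MM'$. Since $\E[MM']=0$ and $|MM'|\le M^2+(M')^2$, independence gives
\[
\chi^2(P,Q)\le\binom k2\big(\E[M^2e^{kM^2}]\big)^2.\qedhere
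\]
\end{proof}

It remains to evaluate the two ends of \eqref{eq:chain} for $M=\tanh U$. Let $\beta=\beta_N\in(0,1]$, and consider a scale $s=s_N>0$ for $U$ such that
\begin{equation}\label{eq:scale}
a_N:=\frac{1-\beta}{\beta}Ns^2\longrightarrow a,
\qquad
b_N:=Ns^4\longrightarrow b,
\qquad 0<a+b<\infty.
\end{equation}
This forces $s\to0$. In the next two statements, $N$ may also tend to infinity along a subsequence. We write $x_N\sim y_N$ if $x_N/y_N\to1$.

\begin{lemma}\label{lem:moment}
Assume \eqref{eq:scale} and let $M=\tanh U$. If $t=t_N\ge0$ satisfies $ts^2\to0$, then
\[
\E\big[M^2e^{tM^2}\big]\sim A(a,b)\,s^2.
\]
\end{lemma}

\begin{proof}
Put $W_N(y):=V(sy)$ and $T_N(y):=\tanh(sy)/s$, so that $|T_N(y)|\le|y|$ and $T_N(y)\to y$. The substitution $u=sy$ gives
\begin{equation}\label{eq:ratio}
\frac{\E[M^2e^{tM^2}]}{s^2}
=\frac{\int_\R T_N(y)^2\,e^{ts^2T_N(y)^2-W_N(y)}\,dy}{\int_\R e^{-W_N(y)}\,dy}.
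\end{equation}
By \eqref{eq:V}, we have $W_N(0)=W_N'(0)=0$ and $W_N''=a_N+b_NT_N^2$. Thus, for every $y$,
\begin{equation}\label{eq:W}
W_N(y)=y^2\int_0^1(1-\theta)\big(a_N+b_NT_N(\theta y)^2\big)\,d\theta
\longrightarrow\frac{ay^2}{2}+\frac{by^4}{12}.
\end{equation}
Fix $c>0$ with $2c<a/2+b/12$, and let $N$ be so large that $W_N(1)\ge2c$ and $ts^2\le c$. The integral in \eqref{eq:W} is a nonnegative, nondecreasing function of $|y|$. Hence $W_N\ge0$ everywhere, and $W_N(y)\ge2cy^2$ for $|y|\ge1$. Both integrands in \eqref{eq:ratio} are therefore at most $(1+y^2)e^{2c-cy^2}$. By dominated convergence, the quotient tends to $A(a,b)$.
\end{proof}

\begin{corollary}\label{cor:main}
Assume \eqref{eq:scale}, $2\le k\le N$ and $ks^2\to0$. Then
\[
\chi^2_{N,k}\sim2\KL_{N,k}\sim\binom k2\big(A(a,b)\,s^2\big)^2.
\]
\end{corollary}

\begin{proof}
Let $M=\tanh U$. Lemma~\ref{lem:moment} with $t=0$ and $t=k$ shows that $q=\E[M^2]$ and $\E[M^2e^{kM^2}]$ are both asymptotic to $A(a,b)s^2$. In particular, $kq\to0$. By Proposition~\ref{prop:mixture}, the chain \eqref{eq:chain} applies to $P=\bar\mu_{N,\beta}^{(k)}$ for large $N$, and both of its ends are asymptotic to $\binom k2(A(a,b)s^2)^2$.
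\end{proof}

Each theorem now follows from a choice of $s$.

\section{The high-temperature regime and the critical temperature}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Take $s=N^{-1/2}$. Then \eqref{eq:scale} holds with $a=(1-\beta)/\beta$ and $b=0$, and $ks^2=k/N\to0$. Apply Corollary~\ref{cor:main} with $A(a,0)=\beta/(1-\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Take $s=N^{-1/4}$. Then \eqref{eq:scale} holds with $a=0$ and $b=1$, and $ks^2=k/\sqrt N\to0$. Apply Corollary~\ref{cor:main} with $A(0,1)=\alpha_{\mathrm c}$.
\end{proof}

\begin{remark}
The dominance of the pair term in the density can be read off afterwards. In the setting of Corollary~\ref{cor:main}, let $L$ be the density of $\bar\mu_{N,\beta}^{(k)}$ with respect to $Q=\nu_0^{\otimes k}$, and let $S:=\sum_{i<j\le k}\sigma_i\sigma_j=(\tau_k^2-k)/2$. Then $\E_Q[S^2]=\binom k2$ and $\E_Q[(L-1)S]=\binom k2q$, so
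\[
\E_Q\big[(L-1-qS)^2\big]=\chi^2_{N,k}-\binom k2q^2=o(k^2q^2).
\]
This is weaker than the intermediate bound $O(k^4q^4)$ of \cite[Proposition~2.5]{JLT}. By Cauchy--Schwarz, it still gives the expansion for observables in \cite[Corollary~2.6]{JLT}: if $f=f_N$ is bounded in $L^2(Q)$, then $\E_Q[Lf]-\E_Q[f]=q\,\E_Q[Sf]+o(kq)$.
\end{remark}

\section{Approaching the critical temperature}

Here the right scale depends on whether $\lambda_N$ stays bounded.

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Let $Y_\lambda$ have density proportional to $e^{-\lambda y^2/2-y^4/12}$. Differentiating \eqref{eq:A} under the integrals gives $\alpha'(\lambda)=-\frac12\Var(Y_\lambda^2)<0$. So $\alpha$ is continuous and strictly decreasing, with values in $(0,\alpha_{\mathrm c}]$. By the substitution $z=\sqrt\lambda\,y$ and dominated convergence,
\[
\lambda\alpha(\lambda)=A(1,\lambda^{-2})\longrightarrow A(1,0)=1
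\qquad\text{as }\lambda\to\infty.
\]

Every subsequence has a further subsequence along which $\lambda_N\to\lambda\in[0,\infty]$, and it suffices to prove the two asymptotic formulas along the latter.

If $\lambda<\infty$, take $s^2=1/\sqrt N$. Then $a_N=\lambda_N/\beta_N$ and $b_N=1$, so \eqref{eq:scale} holds with $(a,b)=(\lambda,1)$. If $\lambda=\infty$, take $s^2=1/(\lambda_N\sqrt N)$. Then $a_N=1/\beta_N$ and $b_N=\lambda_N^{-2}$, so \eqref{eq:scale} holds with $(a,b)=(1,0)$. In both cases, the properties of $\alpha$ give
\[
A(a,b)\,s^2\sim\frac{\alpha(\lambda_N)}{\sqrt N}.
\]
The assumption on $k$ thus says that $ks^2\to0$, and Corollary~\ref{cor:main} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BAZ}
G.~Ben Arous and O.~Zeitouni,
\emph{Increasing propagation of chaos for mean field models},
Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{35} (1999), 85--102.

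\bibitem{DM}
N.~Deb and S.~Mukherjee,
\emph{Fluctuations in mean-field Ising models},
arXiv:2005.00710.

\bibitem{GLS}
N.~Gantert, M.~L\"owe and K.~Schnappinger,
\emph{When does propagation of chaos in the critical Curie--Weiss model stop?},
arXiv:2609.02464.

\bibitem{GMP}
G.~Genovese, D.~Mikulincer and A.~Piana,
\emph{Functional inequalities for spin systems via the Hubbard--Stratonovich transformation},
arXiv:2612.32699.

\bibitem{IS}
Yu.~I.~Ingster and I.~A.~Suslina,
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models},
Lecture Notes in Statistics 169, Springer, New York, 2003.

\bibitem{JKLM}
J.~Jalowy, Z.~Kabluchko, M.~L\"owe and A.~Marynych,
\emph{When does the chaos in the Curie--Weiss model stop to propagate?},
arXiv:2307.05335.

\bibitem{JLT}
J.~Jalowy, M.~L\"owe and S.~Terveer,
\emph{The speed of convergence for propagation of chaos in the mean-field Ising model},
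arXiv:2611.17911.

\bibitem{Kirsch}
W.~Kirsch,
\emph{The Curie--Weiss model -- an approach using moments},
arXiv:1909.05612.

\bibitem{Lacker}
D.~Lacker,
\emph{Quantitative approximate independence for continuous mean field Gibbs measures},
arXiv:2105.03238.

\bibitem{RW}
Z.~Ren and S.~Wang,
\emph{Size of chaos for Gibbs measures of mean field interacting diffusions},
arXiv:2411.14236.

\bibitem{SV}
I.~Sason and S.~Verd\'u,
\emph{$f$-divergence inequalities},
IEEE Trans. Inform. Theory \textbf{62} (2016), 5973--6006.

\end{thebibliography}

\end{document}
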